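# Optimal-Order Recovery of Piecewise-Smooth Signals and Images by Coupled Sparse-Plus-Smooth Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a piecewise-smooth function with unknown edges from its Fourier coefficients of frequency at most $N$. We prove that sparse-plus-smooth regularization and total generalized variation face an order barrier. Even with operators of arbitrarily high order and optimal weights, their $L_1$ error on one fixed piecewise-affine signal is at least $cN^{-2}$. We remove this barrier by coupling the sparse terms of all orders in one Euclidean norm. For every $r\ge2$ and in every dimension $d$, the resulting convex problem recovers images with $C^r$ edges, nonvanishing jumps, and $C^{2r-1}$ pieces with error $O(N^{-r})$. No method does better when $d\ge2$. In one dimension, a normalized coupling returns the exact number of jumps and attains the optimal rates for piecewise-$H^m$ signals, both for the signal and for the jump locations.

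## 1 Introduction

A linear inverse problem asks for a function $f$ given finitely many linear measurements. We work on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the data
$$y=P_Nf+n. \tag{1}$$
Here, $P_N$ is the orthogonal projection onto the space $\mathcal T_N$ of real trigonometric polynomials with frequencies in $\{-N,\dots,N\}^d$, and $n\in\mathcal T_N$ is noise.

For smooth $f$, quadratic regularization converges at an order that grows with the smoothness. A single jump destroys this behavior through the Gibbs phenomenon. Total-variation regularization restores jumps, but it turns smooth regions into staircases. This leads to the question addressed here. Can a local convex regularizer reconstruct a piecewise-smooth function to arbitrarily high order, without being told where the edges are?

### 1.1 Composite Models

Debarre, Aziznejad, and Unser [1] write a 1D signal as $s_1+s_2$ and penalize, in their main example, $\|\mathrm D^ms_1\|_{\mathcal M}+\lambda\|\mathrm D^qs_2\|_2^2$. They prove a representer theorem, derive an exact discretization, and assess the accuracy by simulation. Total generalized variation (TGV) [2] instead mixes sparse penalties of several orders. The model of [1] and the nonsymmetric form of TGV are both instances of
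$$\min_{w_0,\dots,w_{m-1},\,s_2}\ \sum_{j=0}^{m-1}\alpha_j\|\nabla w_j-w_{j+1}\|_{\mathcal M}+\lambda\|\nabla^qs_2\|_2^2\quad\text{s.t.}\quad P_N(w_0+s_2)=y, \tag{2}$$
where $w_m=0$ and an infinite weight stands for a constraint. The model of [1] has $\alpha_0=\dots=\alpha_{m-2}=\infty$. We call (2) *uncoupled*.

### 1.2 Coupled Formulation

At a typical edge, a function and all of its derivatives jump together. We therefore charge these jumps jointly and solve
$$\min_{w_0,\dots,w_m}\ \int_{\mathbb T^d}\Big(\sum_{j=0}^{m-1}h^{2j}|\nabla w_j-w_{j+1}|^2\Big)^{1/2}+\lambda\|w_m\|_2^2\quad\text{s.t.}\quad P_Nw_0=y, \tag{3}$$
with $h$ proportional to $1/N$. The reconstruction is $s=w_0$. As in [1], its $m$th derivative is the sum of a sparse term and a term of finite energy. The functional is explicit, local, and convex.

### 1.3 Our Contribution

We prove three results.

1. In every dimension, Problem (3) reconstructs piecewise-smooth images with $C^r$ edges with error $O(N^{-r})$, simultaneously for all $2\le r\le(m+1)/2$. Its parameters do not depend on the image, and the order is optimal for $d\ge2$ (Theorem 1).
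2. In one dimension, with a normalized Euclidean norm, the solution is unique and has exactly as many jumps as $f$. For piecewise-$H^m$ signals, its error is $O(N^{-m})$ and its jumps are located within $O(N^{-m-1/2})$. Both rates are optimal (Theorem 2).
3. For all $q\ge m$ and all weights, Problem (2) has error at least $cN^{-2}$ on one fixed piecewise-affine signal (Theorem 3).

### 1.4 Related Works

With known jump locations, the Gibbs phenomenon can be resolved by linear methods [5, 6]. With unknown locations in 1D, Batenkov [7] reached the full accuracy conjectured by Eckhoff. His algorithm is algebraic and takes the number of jumps as input. In 2D, an algebraic method is given in [8] and a nonlinear spline fit in [9].

Convex programs are known to recover splines with separated simple knots [10] and certain piecewise-constant images [11, 12, 13]. These results do not cover general smooth pieces. To our knowledge, no local convex regularizer was previously known to reach arbitrarily high order on piecewise-smooth functions, even in 1D. The extreme points and optimality conditions of 1D TGV are studied in [14, 15]. Our barrier starts from conditions of the same type.

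Penalizing the changes of all local polynomial coefficients jointly is an idea from over-parameterized variational models [16, 17]. Giryes, Elad, and Bruckstein [17] point out the lack of guarantees for the convex versions. They prove guarantees for a greedy 1D method under a restricted isometry assumption.

Our proofs borrow several tools. Certificates built by interpolation come from [10], and error bounds through Bregman distances from [18]. Theorem 2 follows the support-stability strategy of Duval and Peyré [19]. It uses the normalization of the standardized group lasso [20] and eliminates the smooth component as in [21]. The main new ingredient is a band-limited certificate that matches the jumps of all derivatives along a curved edge.

### 1.5 Outline

Section 2 fixes the notation, and Section 3 states the recovery theorems. Section 4 constructs the certificate and proves the inequality that turns it into an error bound. Section 5 presents the barrier. The three theorems are proved in the appendices.

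## 2 Preliminaries

### 2.1 Operators and Kernels

We write $\|\cdot\|_p$ for the $L_p$ norm and $\|\mu\|_{\mathcal M}=|\mu|(\mathbb T^d)$ for the total variation of a vector measure. A $j$-tensor is an element of $(\mathbb R^d)^{\otimes j}$, equipped with the Frobenius norm. The gradient appends an index and the divergence contracts the last one. The product $A\cdot A'$ contracts the last indices of $A$ with those of $A'$. The *spectrum* of a function is the support of its Fourier transform.

We fix a real even Schwartz function $\vartheta$ on $\mathbb R^d$ with spectrum in the unit ball and $\widehat\vartheta(\omega)=1$ for $|\omega|\le1/2$. Let $\vartheta_h=h^{-d}\vartheta(\cdot/h)$ and $u_h=\vartheta_h*u$. For $u$ in the Hölder space $C^\alpha(\mathbb T^d)$ and $h\le1$, we have the standard estimates
$$\|\nabla^j(u_h-u)\|_\infty\le Ch^{\alpha-j}\|u\|_{C^\alpha}\ \ (j\le\alpha),\qquad \|\nabla^ju_h\|_\infty\le Ch^{\min(0,\alpha-j)}\|u\|_{C^\alpha}\ \ (j\ge0). \tag{4}$$

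### 2.2 Native Space

The native space $\mathcal X$ consists of the tuples $w=(w_0,\dots,w_m)$ in which $w_j$ is a $j$-tensor field, of bounded variation for $j<m$ and in $L_2$ for $j=m$. The *innovation* of $w$ is the measure
$$\mathrm L_hw=\big(h^j(\nabla w_j-w_{j+1})\big)_{j=0}^{m-1},$$
with values in $E=\bigoplus_{j=0}^{m-1}(\mathbb R^d)^{\otimes(j+1)}$. The first term of (3) means $\|\mathrm L_hw\|_{\mathcal M}$, where $E$ carries its standard Euclidean norm.

Problem (3) has a solution. Indeed, $\mathrm L_hw$ and $w_m$ are bounded along a minimizing sequence. The means of $w_1,\dots,w_m$ are determined by $\mathrm L_hw$, and that of $w_0$ by $y$. Poincaré's inequality then bounds $w_{m-1},\dots,w_0$ in $BV$, one after the other. Compactness and lower semicontinuity give a minimizer.

### 2.3 Piecewise-Smooth Images

**Definition 1 (Image class).** For $r\ge2$ and $B\ge1$, the class $\mathcal E_r(B)$ consists of the functions
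$$f=f_0+a\,\mathbf 1_{\{\rho>0\}}$$
such that:

- $\|\rho\|_{C^r}$, $\|f_0\|_{C^{2r-1}}$, and $\|a\|_{C^{2r-1}}$ are at most $B$;
- $|\nabla\rho|\ge1/B$ and $|a|\ge1/B$ on $U=\{|\rho|<1/B\}$.

The edge set $\Gamma=\{\rho=0\}$ may have several components and any topology. Its area is bounded in terms of $d$ and $B$. The jumps of $f$ and of its derivatives may vary along $\Gamma$.

## 3 Continuous-Domain Inverse Problem

Our main result is the following. Its proof is in Appendix A.

**Theorem 1 (Optimal order in every dimension).** *Let $d\ge1$ and $m\ge3$. There is $\kappa=\kappa(d,m)\ge1$ such that the following holds with $h=\kappa/N$ and any $\lambda\ge h^{m-1}$. For every real $r\in[2,(m+1)/2]$ and every $B\ge1$, there are $C$ and $N_0$, depending only on $d,m,r,B$, such that every solution of (3) satisfies*
$$\|s-f\|_1\le C\Big(N^{-r}+\sqrt{\|n\|_1/N}\Big) \tag{5}$$
*whenever $N\ge N_0$, $f\in\mathcal E_r(B)$, and $\|n\|_1\le1/N$.*

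*Conversely, let $d\ge2$ and let $B$ be large enough in terms of $d$ and $r$. Then, for large $N$, every map from $P_Nf$ to a reconstruction has $L_1$ error at least $cN^{-r}$ on some $f\in\mathcal E_r(B)$.*

**Remark 1.** Let $m\to\infty$ so slowly with $N$ that $N_0\le N$ and $C\le\log N$ for all integers $2\le r\le(m+1)/2$ and $B\le m$. With exact data, this single method converges faster than every power of $N$ whenever $\rho$, $a$, and $f_0$ are $C^\infty$.

Theorem 1 remains valid for $\lambda=\infty$, so it is due to the coupling alone. In one dimension, a tuned smooth component gives more. We take $h=1/N$ and equip $E=\mathbb R^m$ with the norm
$$|\xi|_N^2=\frac1{2\pi N}\sum_{|k|\le N}|p_\xi(k/N)|^2,\qquad p_\xi(\omega)=\sum_{j=0}^{m-1}\xi_j(\mathrm i\omega)^{m-1-j}. \tag{6}$$
This is a Riemann sum. For $N\ge m$, it defines a Euclidean norm that is equivalent to the standard one, uniformly in $N$. We write $[u](x)=u(x^+)-u(x^-)$. The next theorem is proved in Appendix B.

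**Theorem 2 (Exact structure in one dimension).** *For every $m\ge1$, there are constants $C_*$ and $C$, depending only on $m$, with the following property. Let $f$ be of class $H^m$ between the points $x_1,\dots,x_K\in\mathbb T$, $K\ge1$, with piecewise derivative $f^{(m)}$. Let $N\ge C_*$ and $\eta>0$. Suppose that, for all $k$, all $l\ne k$, and all $j<m$,*
$$N|x_k-x_l|\ge C_*\log(K+1),\qquad |[f^{(j)}](x_k)|\le N^j|[f](x_k)|,$$
$$C_*\big(N^{-m}\|f^{(m)}\|_2+\|n\|_2\big)\le\eta\le\frac{|[f](x_k)|}{C_*\sqrt N}.$$
*Then Problem (3), with the norm (6), $h=1/N$, and $\lambda=N^{1/2-2m}/(2\eta)$, has a unique solution. Moreover:*

- *$s=s_1+s_2$, where $s_2\in\mathcal T_N$ and $s_1$ is a piecewise polynomial of degree at most $m$ with exactly $K$ knots $\hat x_1,\dots,\hat x_K$, each of which is a jump;*
- *for all $k$ and all $j<m$,*
$$|\hat x_k-x_k|\le\frac{C\eta}{\sqrt N\,|[f](x_k)|},\qquad \big|[s^{(j)}](\hat x_k)-[f^{(j)}](x_k)\big|\le CN^{j+1/2}\eta;$$
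- *if $S$ is the union of the short arcs between $x_k$ and $\hat x_k$, then*
$$\|s-f\|_1+\|s-f\|_{L_2(\mathbb T\setminus S)}\le CK\eta.$$

For exact data and a fixed signal with nonzero jumps, the hypotheses hold for large $N$ with $\eta$ proportional to $N^{-m}$. The number $K$ is not an input of the method.

The resulting rates cannot be improved. Adding $N^{-m}\cos((N+1)x)$ to $f$ leaves the data unchanged. Likewise, one can shift a sawtooth by $N^{-m-1/2}$ and restore its data by adding an element of $\mathcal T_N$ of bounded $H^m$ norm.

**Remark 2.** In [7], $f$ is a piecewise polynomial of degree at most $\ell+1$ plus a function $f_2$ with $|\widehat f_2(k)|\le C|k|^{-\ell-2}$. Replace $f_2$ by $P_Nf_2$, which does not change the data, and take $m=\ell+2$. Theorem 2 applies with $\eta$ proportional to $N^{-\ell-3/2}$ and locates the jumps within $O(N^{-\ell-2})$. The convex problem thus attains Eckhoff's full accuracy.

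## 4 Band-Limited Certificates

In this section, $f\in\mathcal E_r(B)$ with $2\le r\le(m+1)/2$, and $h=\kappa/N$. Constants may depend on $d,m,r,B$, and $N$ is large in terms of these. The conditions imposed on $\kappa$ involve only $d$ and $m$.

To a smooth $m$-tensor field $v$, we associate the $E$-valued field $z$ with components
$$z_j=(-h\operatorname{div})^{m-1-j}v,\qquad 0\le j<m. \tag{7}$$
Since $z_{j-1}=-h\operatorname{div}z_j$, integration by parts gives
$$\langle\mathrm L_hw,z\rangle+h^{m-1}\langle w_m,v\rangle=-\langle w_0,\operatorname{div}z_0\rangle,\qquad w\in\mathcal X. \tag{8}$$
If the entries of $v$ lie in $\mathcal T_N$, the right-hand side depends only on $P_Nw_0$. We build such a $v$ from one-dimensional profiles placed across the edge.

### 4.1 Choice of Profiles

**Proposition 1 (Profiles).** *There are $\Omega>0$ and real Schwartz functions $\phi,\phi_0,\dots,\phi_m$ on $\mathbb R$, depending only on $m$ and with spectrum in $[-\Omega,\Omega]$, such that, for $0\le k,l\le m$,*
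$$\phi_k^{(l)}(0)=\delta_{kl},\qquad\phi^{(l)}(0)=\delta_{l,m-1},\qquad\sum_{i=0}^{m-1}\phi^{(i)}(t)^2\le1-c\min(t^2,1). \tag{9}$$

*Proof.* The $\phi_k$ are suitable polynomial multiples of a band-limited Schwartz function that is nonzero at the origin.

Choose an even function $\psi$ with $\psi(0)=1$ and $0\le\widehat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Then $\psi''(0)<0$, $|\psi|<1$ away from $0$, and $\psi\to0$ at infinity. Hence $\psi(t)^2\le1-c_0\min(t^2,1)$. Let $\Phi$ be the Schwartz function with $\Phi^{(m-1)}=\psi$. For $R\ge1$, set
$$\phi(t)=R^{1-m}\Phi(Rt)-\sum_{k=0}^{m-2}R^{k+1-m}\Phi^{(k)}(0)\,\phi_k(t).$$
This function has the required derivatives at $0$.

For $k\le m-2$, the function $\phi_k^{(m-1)}$ has a double zero at $0$. Therefore
$$|\phi^{(m-1)}(t)-\psi(Rt)|\le CR^{-1}\min(t^2,1).$$
For $i\le m-2$, we have $\phi^{(i)}(0)=0$, $|\phi^{(i)}|\le C/R$, and $|\phi^{(i+1)}|\le C$. Therefore $|\phi^{(i)}(t)|\le CR^{-1}\min(R|t|,1)$. The sum in (9) is thus at most $1-(c_0-C/R)\min(R^2t^2,1)$, and it suffices to fix $R$ large. ∎

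### 4.2 Construction of the Certificate

The jumps to be certified are those of the mollified pieces, namely
$$\xi=\Big((h\nabla)^ja_h\otimes\frac{\nabla\rho}{|\nabla\rho|}\Big)_{j=0}^{m-1}\quad\text{on }\Gamma. \tag{10}$$

**Proposition 2 (Certificate).** *If $\kappa\ge2(\Omega+m)$, there is an $m$-tensor field $v$ with entries in $\mathcal T_N$ whose field (7) satisfies*
$$|z|\le1-c\min(\rho^2/h^2,1)\ \text{ on }\mathbb T^d,\qquad \xi\cdot z\ge|\xi|-Ch^{2r-2}\ \text{ on }\Gamma. \tag{11}$$

*Proof.* **Slow fields.** Let $g=\nabla\rho_h$ and
$$X(x)=\big((h\nabla)^jg(x),\,(h\nabla)^ja_h(x)\big)_{0\le j\le J},$$
where $J=J(m)$ is large enough for the finitely many differentiations below. By (4) and $r\ge2$, we have $\|X\|_\infty+\|\nabla X\|_\infty\le C$. The spectrum of $X$ lies in the ball of radius $1/h$. On $U$, we have $|g|,|a_h|\ge1/(2B)$.

Call a field on $U$ *slow* if it equals $G(X(x))$, where $G$ does not depend on $h$ or $f$ and is smooth on the set $\{g\ne0,\ a_h\ne0\}$. If $A$ is slow, then $A$ is bounded, and $h\nabla A$ is slow and $O(h)$. The following fields are slow:
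$$\sigma=|g|,\qquad\nu=g/\sigma,\qquad\tilde\xi=\big((h\nabla)^ja_h\otimes\nu\big)_{j<m},\qquad e=\tilde\xi/|\tilde\xi|.$$
Note that $e=(\operatorname{sgn}(a_h)\nu,0,\dots,0)+O(h)$.

For a tensor field $V(x,t)$ on $U\times\mathbb R$, put
$$\mathsf dV=-\partial_tV\cdot g-h\operatorname{div}_xV.$$
After the substitution $t=\rho_h(x)/h$, the operator $\mathsf d$ becomes $-h\operatorname{div}$. For a slow $m$-tensor field $A$, a Schwartz function $\varphi$, and $i<m$,
$$\mathsf d^i\big[A\,\varphi(t/\sigma)\big]=(-1)^i(A\cdot\nu^{\otimes i})\,\varphi^{(i)}(t/\sigma)+\mathrm{Rem}_i. \tag{12}$$
Each term of $\mathrm{Rem}_i$ contains at least one derivative $h\nabla_x$ and fewer than $i$ derivatives in $t$. This has two consequences:

- $\mathrm{Rem}_i$ and its $t$-derivatives are $O(h)$ uniformly on $U\times\mathbb R$;
- if $\varphi(t)=O(t^l)$ at $0$ and $i\le l$, then $\mathrm{Rem}_i=O(t^{l-i+1})$ at $t=0$.

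**Interpolation on the edge.** We look for
$$V=(-1)^{m-1}\operatorname{sgn}(a_h)\,\nu^{\otimes m}\phi(t/\sigma)+\sum_{l=0}^mA_l\,\phi_l(t/\sigma),$$
with $A_l$ slow and $O(h)$, such that $Z=(\mathsf d^{m-1-j}V)_{j<m}$ satisfies
$$Z(x,0)=e(x),\qquad e(x)\cdot\partial_tZ(x,0)=0\qquad(x\in U). \tag{13}$$
By (9) and (12), the first term of $V$ satisfies (13) up to slow errors of size $O(h)$.

We add the other terms in the order $l=0,\dots,m$. For $l<m$, the $l$th term does not change $\mathsf d^iV(x,0)$ for $i<l$. It changes $\mathsf d^lV(x,0)$ by exactly $(-1)^lA_l\cdot\nu^{\otimes l}$. With $V$ denoting the sum built so far, we therefore take
$$A_l=(-1)^l\big(e_{m-1-l}-\mathsf d^lV(x,0)\big)\otimes\nu^{\otimes l}.$$
By induction and (12), this field is slow and $O(h)$. The first condition in (13) now holds.

Finally, take $A_m=\beta\nu^{\otimes m}$. This term does not change $Z(x,0)$, and it changes $e\cdot\partial_tZ(x,0)$ by $(-1)^{m-1}\beta a_h/(\sigma|\tilde\xi|)$. A slow scalar $\beta=O(h)$ thus gives the second condition.

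**Pointwise bounds.** By (12), the difference
$$|Z(x,t)|^2-\sum_{i<m}\phi^{(i)}(t/\sigma)^2$$
and its second $t$-derivative are $O(h)$. By (9) and (13), it has a double zero at $t=0$. It is therefore $O(h\min(t^2,1))$, and (9) gives
$$|Z(x,t)|\le1-c\min(t^2,1)\quad\text{on }U\times\mathbb R. \tag{14}$$

Multiply the formula for $V$ by a smooth function of $(g,a_h)$ that equals $1$ when $|g|,|a_h|\ge1/(2B)$ and vanishes when either is at most $1/(4B)$. This defines $V$ on $\mathbb T^d\times\mathbb R$ without changing it over $U$. Let $\tilde v(x)=V(x,\rho_h(x)/h)$, and let $\tilde z$ be its field (7).

On $U$, we have $\tilde z=Z(x,\rho_h/h)$. Outside $U$, we have $|\rho_h|/h\ge c/h$, so the decay of the profiles gives $\tilde z=O(h)$. Since $|\rho_h-\rho|/h\le Ch^{r-1}$, (14) yields
$$|\tilde z|\le1-c\min(\rho^2/h^2,1)+Ch^{2r-2}\quad\text{on }\mathbb T^d. \tag{15}$$
On $\Gamma$, both $\rho_h/h$ and $e-\xi/|\xi|$ are $O(h^{r-1})$ by (4). Using (13), we get
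$$1-\frac{\xi}{|\xi|}\cdot\tilde z=\frac12\big(1-|\tilde z|^2\big)+\frac12\Big|\tilde z-\frac\xi{|\xi|}\Big|^2\le Ch^{2r-2}\quad\text{on }\Gamma. \tag{16}$$

**Band limitation.** We claim that
$$\|\tilde z-\vartheta_{1/N}*\tilde z\|_\infty\le Ch^{m-1}. \tag{17}$$
Each entry of $\tilde z$ equals $F(X(x),\rho_h(x)/h)$, where $F$ is a finite sum of terms $G(X)\varphi(t/|g|)$. Here, $G$ is smooth and vanishes near $\{g=0\}$, while $\varphi$ is a Schwartz function with spectrum in $[-\Omega,\Omega]$. All partial derivatives of $F$ have the same form, because $\varphi'(t)$ and $t\varphi'(t)$ also have spectrum in $[-\Omega,\Omega]$.

Fix $x_0$ and write $x=x_0+h\zeta$ with $\zeta\in\mathbb R^d$. Set
$$\ell(\zeta)=\rho_h(x_0)/h+g(x_0)\cdot\zeta,\qquad Y(\zeta)=\big(X(x)-X(x_0),\ \rho_h(x)/h-\ell(\zeta)\big).$$
Then $|Y(\zeta)|\le Ch(1+|\zeta|)^2$, and $Y$ has spectrum in the unit ball.

Expand $F$ about $(X(x_0),\ell(\zeta))$ to degree $m-2$ in the increment $Y(\zeta)$. The remainder is at most $Ch^{m-1}(1+|\zeta|)^{2m-2}$. Each Taylor coefficient is a linear combination of functions $\varphi(\ell(\zeta)/|g(x_0)|)$, so it has spectrum in the ball of radius $\Omega$. The Taylor polynomial, as a function of $\zeta$, thus has spectrum in the ball of radius $\Omega+m-2<\kappa/2$.

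In the variable $\zeta$, convolution with $\vartheta_{1/N}$ is convolution with $\vartheta_{1/\kappa}$. It therefore reproduces the Taylor polynomial. Evaluating at $\zeta=0$ and using the bound on the remainder proves (17).

Since $h^{m-1}\le h^{2r-2}$, (15)–(17) show that $v=(1-C_1h^{2r-2})\,\vartheta_{1/N}*\tilde v$ satisfies (11) for a large enough constant $C_1$. ∎

### 4.3 From Innovations to Errors

The next inequality has a weight that vanishes on $\Gamma$. Its proof uses Sobolev's averaged Taylor polynomial along segments that move away from the edge.

**Proposition 3 (Edge-weighted inequality).** *If $\kappa$ is large enough in terms of $d$ and $m$, then every $u\in\mathcal X$ with $u_m=0$ satisfies*
$$\|u_0\|_1\le C\int\min(|\rho|,h)\,\mathrm d|\mathrm L_hu|+C\|P_Nu_0\|_1. \tag{18}$$

*Proof.* Choose a finite $1/4$-net $\{\zeta_i\}$ of the unit sphere. For each $i$, choose a smooth kernel $\Theta_i$, supported in the ball of center $\zeta_i$ and radius $1/4$, such that $\int\Theta_ip=p(0)$ for all polynomials $p$ of degree less than $m$. Take $\kappa$ so large that
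$$\sum_i\|\Theta_i-\Theta_i*\vartheta_{1/\kappa}\|_{L_1(\mathbb R^d)}\le\tfrac12. \tag{19}$$

Define the closed sets
$$S_i=\big\{x:\ |\rho(x+th\zeta)|\ge th/(4B)\ \text{ for all }t\in[0,1],\ \zeta\in\operatorname{supp}\Theta_i\big\}.$$
They cover $\mathbb T^d$ when $h$ is small. A point outside $U$ lies in all of them. For $x\in U$, choose the sign with $\pm\rho(x)\ge0$, and choose $\zeta_i$ within $1/4$ of $\pm\nabla\rho(x)/|\nabla\rho(x)|$. Then $\pm\rho(x+th\zeta)\ge th/(2B)-Ct^2h^2$, so that $x\in S_i$.

Let $\gamma=\mathrm L_hu$. Differentiating $\sum_{j<m}\frac{(1-t)^jh^j}{j!}u_j(x+th\zeta)\cdot\zeta^{\otimes j}$ in $t$ gives
$$u_0(\cdot+h\zeta)-\sum_{j<m}\frac{h^j}{j!}u_j\cdot\zeta^{\otimes j}=h\int_0^1\sum_{j<m}\frac{(1-t)^j}{j!}\,\gamma_j(\cdot+th\zeta)\cdot\zeta^{\otimes(j+1)}\,\mathrm dt.$$
By mollification, this holds for our $u$ as an identity of measures. For $\zeta\in\operatorname{supp}\Theta_i$, the total variation of the right-hand side on $S_i$ is at most
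$$Ch\int_0^1|\gamma|\big(\{|\rho|\ge th/(4B)\}\big)\,\mathrm dt\le C\int\min(|\rho|,h)\,\mathrm d|\gamma|.$$
Integrating the identity against $\Theta_i(\zeta)$, we obtain
$$\|u_0\|_{L_1(S_i)}\le\Big\|\int\Theta_i(\zeta)u_0(\cdot+h\zeta)\,\mathrm d\zeta\Big\|_1+C\int\min(|\rho|,h)\,\mathrm d|\gamma|.$$
Split $\Theta_i$ into $\Theta_i*\vartheta_{1/\kappa}$ and the rest. The first part sees only $P_Nu_0$ and contributes at most $C\|P_Nu_0\|_1$. By (19), the remaining parts contribute at most $\frac12\|u_0\|_1$ in total. Summing over $i$ proves (18). ∎

## 5 Comparison with Uncoupled Models

Let $f_\star(x)=x$ on $(0,\pi)$, extended by $f_\star(x+\pi)=-f_\star(x)$. Its value and its slope both jump at $0$. As a function of the first coordinate of $\mathbb T^d$, it belongs to $\mathcal E_r(B)$ for every $r$ and a suitable $B$, with $\rho=\sin x_1$.

**Theorem 3 (Second-order barrier).** *Let $d\ge1$ and $q\ge m\ge1$. There is $c=c(d,m,q)>0$ with the following property. For all $N\ge1$ and all weights $\alpha_j,\lambda\in(0,\infty]$, not all infinite, every solution $s=w_0+s_2$ of (2) with $y=P_Nf_\star$ satisfies*
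$$\|s-f_\star\|_1\ge cN^{-2}.$$

The weights may depend on both $N$ and $f_\star$. On the same signal, the coupled problem has order at least $(m+1)/2$ by Theorem 1. In 1D, with the norm (6), it has order at least $m$ by Theorem 2.

The obstruction is that the dual constraint of (2) is a box. A jump can occur only where a certain trigonometric polynomial has maximal modulus, and a kink only where it vanishes. Bernstein's inequality keeps these places a distance of order $1/N$ apart.

The proof is in Appendix C. In 1D, it also covers the infimal-convolution and hybrid-spline models [3, 4] built on powers of $\mathrm D$. These add the constraint that each $\mathrm Dw_j-w_{j+1}$ has zero mean, which all competitors in the proof satisfy.

## 6 Conclusion

Adding separate sparse and smooth penalties limits the reconstruction of piecewise-smooth functions to second order. Coupling the sparse terms removes this limit while preserving convexity and locality. It gives the optimal order with respect to edge regularity for $d\ge2$, and optimal Sobolev rates with the exact number of jumps for $d=1$.

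Some questions remain open. For $d\ge2$, we require $C^{2r-1}$ pieces to reach order $r$, and we do not know whether less would suffice for (3). Corners, junctions, and vanishing jumps are excluded. Our statements concern the continuous-domain problem, and we have not analyzed its discretization.

## Appendix

### A Proof of Theorem 1

Fix $\kappa$ as required by Propositions 2 and 3, and put $\epsilon=h^{2r-2}+\|n\|_1/h$. Then $h^{m-1}\le\epsilon\le2$.

**A feasible competitor.** Let
$$\bar w_j=\nabla^j(f_0)_h+\mathbf 1_{\{\rho>0\}}\nabla^ja_h\quad(j<m),\qquad\bar w_m=0.$$
By (4) and $m\ge2r-1$, we have $\|\bar w_0-f\|_\infty\le Ch^{2r-1}$ and
$$\mathrm L_h\bar w=\xi\,\mathcal H^{d-1}|_\Gamma+b,\qquad\|b\|_\infty\le Ch^{2r-2}, \tag{20}$$
with $\xi$ as in (10). Since $P_N$ is a contraction on $L_2$, the residual $\tilde n=y-P_N\bar w_0$ satisfies $\|\tilde n\|_1\le Ch\epsilon$. The tuple
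$$\tilde w=\bar w+(\tilde n,\nabla\tilde n,\dots,\nabla^{m-1}\tilde n,0)$$
is feasible. Bernstein's inequality gives $h^{m-1}\|\nabla^m\tilde n\|_1\le C\epsilon$. Hence $\mathrm L_h\tilde w$ differs from $\xi\,\mathcal H^{d-1}|_\Gamma$ by at most $C\epsilon$ in total variation.

**Concentration on the edge.** Let $w$ solve (3), let $\mu=\mathrm L_hw$, and let $v,z$ be given by Proposition 2. Using in turn optimality, (11), and (8), we get
$$\|\mu\|_{\mathcal M}+\lambda\|w_m\|_2^2\le\int_\Gamma|\xi|+C\epsilon\le\langle\mathrm L_h\tilde w,z\rangle+C\epsilon=\langle\mu,z\rangle+h^{m-1}\langle w_m,v\rangle+C\epsilon.$$
Since $|v|\le1$, we have $\langle w_m,v\rangle\le\frac12\|w_m\|_2^2+C$. With $\lambda\ge h^{m-1}$ and the first bound in (11), it follows that
$$\|\mu\|_{\mathcal M}\le C,\qquad\int\min(\rho^2/h^2,1)\,\mathrm d|\mu|+h^{m-1}\|w_m\|_2^2\le C\epsilon. \tag{21}$$
In particular, $h^{m-1}\|w_m\|_1\le Ch^{m-1}(1+\|w_m\|_2^2)\le C\epsilon$.

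**Error bound.** Set $u_j=w_j-\bar w_j$ for $j<m$ and $u_m=0$. Then
$$\mathrm L_hu=\mu+(0,\dots,0,h^{m-1}w_m)-\mathrm L_h\bar w.$$
The surface term in (20) does not contribute to (18), because $\rho=0$ on $\Gamma$. By (21) and the Cauchy–Schwarz inequality,
$$\int\min(|\rho|,h)\,\mathrm d|\mathrm L_hu|\le Ch\sqrt\epsilon+Ch\epsilon.$$
Moreover, $P_Nu_0=\tilde n$. Proposition 3 now gives $\|s-f\|_1\le Ch\sqrt\epsilon$, which is (5).

**Lower bound.** Let $d\ge2$ and $f^\pm=\mathbf 1_{\{\rho^\pm>0\}}$, where
$$\rho^\pm(x)=\sin x_d\pm(N+1)^{-r}\cos((N+1)x_1).$$
Both functions belong to $\mathcal E_r(B)$ when $B$ and $N$ are large. They have period $2\pi/(N+1)$ in $x_1$, so their Fourier coefficients with $0<|k_1|\le N$ vanish. They are translates of each other in $x_1$, so their coefficients with $k_1=0$ agree. Thus $P_Nf^+=P_Nf^-$, while $\|f^+-f^-\|_1\ge cN^{-r}$. ∎

### B Proof of Theorem 2

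Here, $|\cdot|$ and adjoints on $\mathbb R^m$ refer to the norm (6). We put $\varepsilon=1/C_*$ and $\tau=\sqrt N\eta$. All other constants depend only on $m$, and not on $C_*$.

**Elimination of the smooth component.** Rescale positions by $t=Nx$, so that $t$ lies on a circle of length $2\pi N$. Define isometries $\Psi(t):\mathbb R^m\to\mathcal T_N\subset L_2$ by
$$(\Psi(t)\xi)(x)=\frac1{2\pi\sqrt N}\sum_{|k|\le N}p_\xi(k/N)\,\mathrm e^{\mathrm ik(x-t/N)},$$
and write $\Psi\mu=\int\Psi(Nx)\,\mathrm d\mu(x)$. For $\mu=\mathrm L_hw$, telescoping gives
$$\mathrm D^mw_0=\sum_{j<m}N^j\mathrm D^{m-1-j}\mu_j+w_m. \tag{22}$$
Let $b=N^{1/2-m}\mathrm D^my$. The data constraint fixes the mean of $w_0$ and requires
$$\Psi\mu+N^{1/2-m}P_Nw_m=b.$$
Conversely, every pair $(\mu,w_m)$ satisfying this equation determines a unique feasible $w$ through (22) and $w_{j+1}=\mathrm Dw_j-N^j\mu_j$. At a minimizer, $w_m\in\mathcal T_N$. The problem is therefore equivalent to
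$$\min_\mu\ \|\mu\|_{\mathcal M}+\frac1{2\tau}\|b-\Psi\mu\|_2^2. \tag{23}$$

Let $t_k=Nx_k$, $\xi^k=(N^{-j}[f^{(j)}](x_k))_{j<m}$, and $u_k=\xi^k/|\xi^k|$. The hypotheses give
$$b=\sum_k\Psi(t_k)\xi^k+b_0,\qquad\|b_0\|_2\le\varepsilon\tau,\qquad\tau\le C\varepsilon|\xi^k|.$$

**Kernel estimates.** The derivatives of $\Psi$ have operator norm at most $1$. The entries of $\Psi^{(i)}(t)^*\Psi^{(l)}(t')$ have the form $N^{-1}\sum_{|k|\le N}p(k/N)\mathrm e^{\mathrm ik(t-t')/N}$, where the polynomials $p$ have bounded degree and coefficients. Summation by parts gives
$$\|\Psi^{(i)}(t)^*\Psi^{(l)}(t')\|\le\frac C{1+|t-t'|},\qquad i,l\le2. \tag{24}$$

For $(\gamma,\beta)\in\mathbb R^m\times\mathbb R$, define $T_k(\gamma,\beta)=\Psi(t_k)\gamma+\beta\Psi'(t_k)u_k$. Its norm is the Riemann-sum norm of the polynomial $p_\gamma(\omega)-\mathrm i\beta\omega p_{u_k}(\omega)$. The leading coefficient of $p_{u_k}$ is bounded away from zero by hypothesis. The coefficient of degree $m$ thus controls $\beta$, and the others then control $\gamma$. Hence
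$$\|T_k(\gamma,\beta)\|_2\ge c\,|(\gamma,\beta)|. \tag{25}$$

Next, we claim that, for $|t|\le\pi N$,
$$Q_k(t):=|\Psi(t)^*\Psi(0)u_k|^2=1-\operatorname{dist}\big(\Psi(-t)u_k,\operatorname{ran}\Psi(0)\big)^2\le1-c\min(t^2,1). \tag{26}$$
For small $|t|$, this follows from (25) and Taylor's formula. For large $|t|$, it follows from (24). On the remaining compact range, the distance converges uniformly, as $N\to\infty$, to a multiple of the $L_2(-1,1)$ distance from $\mathrm e^{\mathrm i\omega t}p_{u_k}(\omega)$ to a finite-dimensional space of polynomials. This limit is positive because the function is not a polynomial. Compactness in $(t,u_k)$ proves (26) for $N\ge C_*$, provided $C_*$ is large.

**Construction of a stationary point.** For $\zeta_k=(\gamma_k,\beta_k)$ with $|\zeta_k|\le2$, set
$$\hat\xi^k=\xi^k+\tau\gamma_k,\qquad\hat t_k=t_k+\frac{\tau\beta_k}{|\xi^k|},\qquad\hat u_k=\frac{\hat\xi^k}{|\hat\xi^k|},\qquad v=\frac1\tau\Big(b-\sum_k\Psi(\hat t_k)\hat\xi^k\Big).$$
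Then $\hat t_k-t_k$ and $\hat u_k-u_k$ are $O(\varepsilon)$. Taylor's formula gives $v=b_0/\tau-\sum_k(T_k\zeta_k+R_k)$, where
$$R_k=\int_{t_k}^{\hat t_k}\Big(\Psi'(t)\gamma_k+\frac{\hat t_k-t}\tau\Psi''(t)\xi^k\Big)\mathrm dt,\qquad\|R_k\|_2\le C\varepsilon.$$

Let $I_k$ be the arc of points that are closest to $t_k$. The separation hypothesis gives $\sum_{l\ne k}|t-t_l|^{-1}\le C\varepsilon$ on $I_k$. Applying (24) to $T_l\zeta_l$ and $R_l$ for $l\ne k$, we find
$$\Psi^{(i)}(t)^*v=-\Psi^{(i)}(t)^*T_k\zeta_k+O(\varepsilon),\qquad t\in I_k,\ i\le2. \tag{27}$$

Consider
$$F_k=\big(\Psi(\hat t_k)^*v-\hat u_k,\ \langle\Psi'(\hat t_k)\hat u_k,v\rangle\big).$$
Since each $\Psi(t)$ is an isometry, $T_k^*T_k(u_k,0)=(u_k,0)$. Thus (27) gives $F_k=-T_k^*T_k(\zeta_k+(u_k,0))+O(\varepsilon)$. By (25), the continuous map
$$(\zeta_k)_k\mapsto\big(\zeta_k+(T_k^*T_k)^{-1}F_k\big)_k=\big(-(u_k,0)+O(\varepsilon)\big)_k$$
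sends the product of the balls $|\zeta_k|\le2$ into itself. Brouwer's theorem provides a point at which all $F_k$ vanish and $\zeta_k=-(u_k,0)+O(\varepsilon)$.

**Optimality and uniqueness.** At this point, let $Q(t)=|\Psi(t)^*v|^2$. By (27), the function $Q-Q_k(\cdot-\hat t_k)$ is $O(\varepsilon)$ in $C^2(I_k)$. It has a double zero at $\hat t_k$ because $F_k=0$. Hence (26) gives
$$Q(t)\le1-(c-C\varepsilon)\min(|t-\hat t_k|^2,1)\quad\text{on }I_k.$$
For small $\varepsilon$, we obtain $|\Psi(t)^*v|<1$ away from the $\hat t_k$, and $\Psi(\hat t_k)^*v=\hat u_k$. The measure $\hat\mu=\sum_k\hat\xi^k\delta_{\hat x_k}$, with $\hat x_k=\hat t_k/N$, therefore satisfies the optimality conditions of (23).

By strict convexity of the quadratic term, all minimizers have the same residual $\tau v$. They are consequently supported on $\{\hat x_k\}$. The block matrix $(\Psi(\hat t_k)^*\Psi(\hat t_l))_{k,l}$ is within $O(\varepsilon)$ of the identity by (24), so the minimizer is unique.

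The form of $s$ follows from (22), with $s_2$ an $m$-fold periodic primitive of the zero-mean part of $w_m$. The bounds on the knots and jumps follow from $|\zeta_k|\le2$. They also show that $[s](\hat x_k)\ne0$.

**Reconstruction error.** Let $E_j(x)=\frac{N^j}{2\pi}\sum_{|k|>N}\mathrm e^{\mathrm ikx}(\mathrm ik)^{-j-1}$. Comparing Fourier coefficients gives
$$s-f=n-\mathrm D^{-m}(I-P_N)f^{(m)}+\sum_{k,j}\big(\hat\xi^k_jE_j(\cdot-\hat x_k)-\xi^k_jE_j(\cdot-x_k)\big).$$
The first two terms have $L_2$ norm at most $\eta$. We have $\|E_j\|_2\le CN^{-1/2}$. The derivative $\mathrm DE_j$ is a function of $L_2$ norm at most $CN^{1/2}$, plus a unit Dirac mass when $j=0$.

Since $|\hat\xi^k-\xi^k|\le2\tau$ and $|\xi^k||\hat x_k-x_k|\le2\tau/N$, the $k$th summand splits into two parts. The first has $L_2$ norm at most $C\tau N^{-1/2}=C\eta$. The second is $\pm\xi_0^k$ times the indicator of the arc between $x_k$ and $\hat x_k$, and it has $L_1$ norm at most $C\tau/N\le C\eta$. This proves the last assertion. ∎

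### C Proof of Theorem 3

**Reduction to one dimension.** Averaging a solution over $x_2,\dots,x_d$ gives a solution whose error is no larger. Keeping only the tensor entries of index $(1,\dots,1)$ does not increase the cost. Since every 1D competitor extends to $\mathbb T^d$, the result solves the 1D problem. We may thus assume $d=1$. We write $\mu_j=\mathrm Dw_j-w_{j+1}$. Constants depend only on $m$ and $q$.

**Optimality conditions.** The optimal value of (2) is a finite convex function of $y\in\mathcal T_N$. It is invariant under $y\mapsto-y(\cdot+\pi)$, which fixes $P_Nf_\star$. It therefore has a subgradient $p\in\mathcal T_N$ at $P_Nf_\star$ with $p(\cdot+\pi)=-p$. Every solution minimizes the cost minus $\langle p,w_0+s_2\rangle$, without the data constraint. We have $p\ne0$, since otherwise the cost would vanish and $s$ would be constant.

Let $\psi_j=(-\mathrm D)^{-j-1}p$, using zero-mean primitives. Then $\langle p,w_0\rangle=\sum_j\langle\psi_j,\mu_j\rangle$. Testing with multiples of $\delta_x-\delta_{x+\pi}$ shows that $|\psi_j|\le\alpha_j$. Comparison with $w=0$ then shows that $\mu_j$ is carried by the finite set $\{|\psi_j|=\alpha_j\}$ and has the sign of $\psi_j$. Minimization over $s_2$ gives $s_2\in\mathcal T_N$ and
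$$\mathrm D^{2q-1}s_2=A\psi_0\quad\text{for some }A\in\mathbb R. \tag{28}$$

**A jump near the origin.** Let $\tilde f=\vartheta_{1/(2N)}*f_\star$, which has the same data as $f_\star$. If $\alpha_j<\infty$, use the competitor with $w_i=\mathrm D^i\tilde f$ for $i\le j$ and all other unknowns zero. Its cost is at most $C\alpha_jN^j$. Hence $\|\mu_j\|_{\mathcal M}\le CN^j$ for every $j$. Now
$$\mathrm Ds-\mu_0=P_N(\mathrm Df_\star-\mu_0)+\sum_{j\ge1}\mathrm D^{-j}(I-P_N)\mu_j.$$
The kernel of $P_N$ is bounded by $CN$, and that of $\mathrm D^{-j}(I-P_N)$ by $CN^{1-j}$. Thus $|\mathrm Ds-\mu_0|\le CN$.

If $\mu_0$ has no atom in $|x|\le1/(4N)$, then $s$ is $CN$-Lipschitz there. As $f_\star$ jumps by $\pi$ at $0$, the error is at least $c/N$. We may therefore assume that $\mu_0$ has an atom $x_0$ with $|x_0|\le1/(4N)$.

**Counting knots.** Let $\psi=\psi_0/\psi_0(x_0)$, so that $\|\psi\|_\infty=1$. Let $L$ be the largest number such that $\psi\ge1/2$ on $[-L,L]$. Bernstein's inequality and $\psi(\cdot+\pi)=-\psi$ give $1/(4N)\le L<\pi/2$.

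At one endpoint of this interval, $\psi=1/2$. For complex $z$, we have $|1-\psi(z)|\le1+\mathrm e^{N|\operatorname{Im}z|}$. Jensen's formula on the disk of radius $4L$ about that endpoint shows that $1-\psi$ has at most $CNL$ zeros in $[-L,L]$. Therefore
$$\mu_0\text{ has at most }CNL\text{ atoms in }[-L,L]. \tag{29}$$

For $j\ge1$, the atoms of $\mu_j$ are zeros of $\psi_j'$. Since $\psi_j^{(j)}=\pm\psi_0$ does not vanish on $[-L,L]$, Rolle's theorem allows at most $j-1$ such atoms there. In particular, $\mu_1$ vanishes on this interval.

Let $j\ge2$ and $\alpha_j<\infty$. On $[-L,L]$, we have $\alpha_0/2\le|\psi_j^{(j)}|\le\alpha_0$, so a $j$th finite difference gives $\alpha_0L^j\le C\alpha_j$. The interpolation inequality for derivatives then yields
$$|\psi_j'|\le C(\alpha_j/L+L^{j-1}\alpha_0)\le C\alpha_j/L\quad\text{on }[-L,L].$$
Atoms of $\mu_j$ of opposite signs in this interval are thus at least $cL$ apart. We can consequently choose $\ell\in[cL,L]$ such that each of $\mu_2,\dots,\mu_{m-1}$ has constant sign on $[-\ell,\ell]$, and such that their atoms in $[-\ell,\ell]$ stay at distance at least $c_1\ell$ from $\pm\ell$.

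**The slope is wrong on a long interval.** Let $u=w_1+s_2'-\operatorname{sgn}$ be the absolutely continuous part of $\mathrm D(s-f_\star)$ on $(-\ell,\ell)$. Put $k=2q-2\ge m-1$. By (28) and the preceding step, for $|x|<1$,
$$u(\ell x)=-\operatorname{sgn}x+\Pi(x)+\sum_{j=2}^{m-1}\int(x-x')_+^{j-1}\,\mathrm d\tilde\mu_j(x')+A'\,(\mathrm I^k\chi)(x). \tag{30}$$
Here, $\Pi$ is a polynomial of degree less than $k$, $\mathrm I$ is integration from $0$, and $1/2\le\chi\le1$. Each $\tilde\mu_j$ has constant sign and at most $m$ atoms, all in $[-1+c_1,1-c_1]$.

We claim that every function of the form (30) has modulus at least $c$ on some interval of length $c$ that avoids $0$. If $k=0$, the function is $-\operatorname{sgn}+A'\chi$, which has modulus at least $1$ on one side of $0$.

For $k\ge2$, suppose that the claim fails along a sequence with $c\to0$. Divide each function by
$$\Lambda=1+\|\Pi\|_\infty+\sum_j\|\tilde\mu_j\|_{\mathcal M}+|A'|.$$
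Along a subsequence, the normalized coefficients and the atom positions converge, and $\chi$ converges weak\*. The normalized functions then converge uniformly to a function of the form (30), with $\operatorname{sgn}$ replaced by $\theta\operatorname{sgn}$ for some $\theta\ge0$. No mass cancels, because each $\tilde\mu_j$ has constant sign. The limit parameters therefore satisfy
$$\theta+\|\Pi\|_\infty+\sum_j\|\tilde\mu_j\|_{\mathcal M}+|A'|=1.$$

Suppose that the limit vanished away from $0$. Continuity of the other terms would give $\theta=0$. Differentiating $k$ times between the atoms would give $A'=0$. The jumps of the successive derivatives would give $\tilde\mu_j=0$ for all $j$, and finally $\Pi=0$. This contradicts the normalization. The limit is thus bounded away from zero on an interval that avoids $0$. Since $\Lambda\ge1$, this contradicts the choice of the sequence and proves the claim.

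**Conclusion.** On an interval of length $cL$, the function $u$ has constant sign and $|u|\ge c$. By (29), the atoms of $\mu_0$ cut this interval into at most $CNL$ pieces, of lengths $\ell_i$. On each piece, $s-f_\star$ is monotone with slope of modulus at least $c$. The Cauchy–Schwarz inequality gives
$$\|s-f_\star\|_1\ge c\sum_i\ell_i^2\ge\frac{cL^2}{NL}\ge cN^{-2}.\qquad∎$$
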